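# Online Strategic Classification: Effective Width and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, each agent may move along an edge of a manipulation graph in order to be accepted, and the learner sees only where the agent ends up. Existing mistake bounds for Littlestone classes assume that the graph is given or lies in a given finite family. We show that a randomized learner needs neither assumption. If it knows only that out-degrees are at most $\Delta$, the minimax expected number of mistakes over $T$ realizable rounds is $\Theta(\min\{T,\sqrt{d\Delta T\ln(2+T/d)}\})$ in the worst case over classes of Littlestone dimension $d\ge7$. For an individual class, the rate in $T$ is $\Theta(1)$, $\tilde\Theta(\sqrt T)$ or $\Theta(T)$. Which case occurs is decided by the Effective width, a parameter that Raman et al. (2024) introduced for apple tasting. We also determine the minimax rate when the graph is known, improving both the upper and the lower bound of Hutton et al. (2026).

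## 1 Introduction

In online classification, the examples do not react to the classifier. People often do. A loan applicant who knows the approval rule may open or close accounts until the rule is met, without becoming any more likely to repay. A standard model records the feasible changes in a *manipulation graph* on the instance space. An agent at $x$ moves to an accepted out-neighbor of $x$ if that is needed and possible. The learner then observes the reported features and the true label.

Cohen et al. (2024) asked whether every learnable class remains learnable under such manipulation. For a known graph of out-degree $\Delta$ and a class of Littlestone dimension $d$, they gave a deterministic learner with $O(d\Delta\ln\Delta)$ mistakes. Hutton et al. (2026) showed that the optimal randomized bound lies between
$$\Omega\big(\min\{\sqrt{dT},\,d\Delta\}\big)\quad\text{and}\quad O\big(\min\{\sqrt{dT\ln\Delta},\,d\Delta\ln\Delta\}\big).\tag{1}$$

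In practice, the learner rarely knows which manipulations are feasible. Here the answer has been incomplete. The positive results need a known finite family $\mathcal G$ of candidate graphs and pay $\ln|\mathcal G|$. The corresponding online lower bounds apply only to deterministic learners. This leaves open whether Littlestone classes can be learned when nothing is known about the graph except its degree.

We settle this problem in the realizable setting, and we close the gap in (1). Our main contributions are the following.

1. With an unknown graph, the worst-case minimax rate over classes of Littlestone dimension $d\ge7$ is
$$\Theta\Big(\min\Big\{T,\ \sqrt{d\Delta T\ln(2+T/d)}\Big\}\Big).$$

2. For each individual class $\mathcal H$ and large $T$, the Effective width $\operatorname W(\mathcal H)$ determines the rate up to a factor of order $\sqrt{\ln T}$. The rate is constant if $\operatorname W(\mathcal H)=1$, is $\tilde\Theta(\sqrt{(\operatorname W(\mathcal H)-1)\Delta T})$ if $1<\operatorname W(\mathcal H)<\infty$, and is linear otherwise.

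3. With a known graph and $d\ge7$, the worst-case minimax rate is
$$\Theta\Bigg(\min\Bigg\{T,\ \sqrt{\frac{dT\ln\Delta}{\ln\big(2+T/(d\ln\Delta)\big)}},\ d\Delta\ln\Delta\Bigg\}\Bigg).$$
Thus neither side of (1) is tight.

The starting point is an idea from apple tasting, where the label is seen only after a positive prediction. Raman et al. (2024) budget false negatives separately from false positives, and measure the smallest feasible budget with unbalanced trees. In strategic classification the label is always seen, but a similar asymmetry appears. A false positive exhibits a point that the target rejects. A false negative says only that the target accepts one of up to $\Delta+1$ points, which the learner may be unable to name.

For the upper bounds in the first two contributions, we accept a sparse random set of extra points, so that agents reveal where they can move. We feed these unverified reports to weighted copies of a learner with few false negatives. For the third, we play the union of two sampled copies, which makes every error pattern informative. The lower bounds for individual classes come from a Ramsey argument on apple trees. The remaining logarithms come from linear functions over a finite field.

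### 1.1 Related Works

Strategic classification was formalized by Hardt et al. (2016), and manipulation graphs by Zhang and Conitzer (2021). Ahmadi et al. (2023) began the online study of this model for finite classes. Ahmadi et al. (2024) characterized the optimal deterministic mistake bound for each class and known graph. They and Cohen et al. (2024) treat unknown graphs through a known family of candidates, as Lechner et al. (2023) do in the batch setting. When unknown manipulation sets may be arbitrarily large, Shao et al. (2023) prove an $\Omega(|\mathcal H|)$ lower bound.

Several of our tools have earlier sources. Apple tasting is due to Helmbold et al. (2000). Weighted copies of a mistake-bounded learner appear in Auer and Long (1999), and in the strategic setting in Cohen et al. (2024). Algorithm 1 uses the promotions and demotions of Winnow (Littlestone, 1988). Chase and Mehalel (2024) also increase weights on unverified positives. Algorithm 2 refines the randomized learner of Hutton et al. (2026), and Lemma 9 uses a multi-scale version of their hidden-index graph.

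The Ramsey step in Appendix A resembles the one that Li et al. (2022) use for the eluder dimension. Long (2020) and Geneson (2021) used linear functions over finite fields to prove deterministic lower bounds under bandit feedback.

## 2 Preliminaries

### 2.1 Notation

The instance space $\mathcal X$ is countable, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two elements. A classifier $g$ *accepts* $v$ if $g(v)=1$, and otherwise *rejects* it. For a directed graph $G$ on $\mathcal X$, the set $N[x]$ consists of $x$ and its out-neighbors. We write $g^G(x)=\max_{v\in N[x]}g(v)$.

Throughout, $\Delta\ge2$ bounds the out-degree and $k=\Delta+1$. The letters $c,C$ denote positive absolute constants.

### 2.2 Online Strategic Classification

Fix a graph $G$, a target $h\in\mathcal H$, and agents $x_1,\dots,x_T$ with labels $y_t=h^G(x_t)$. In round $t$, the learner draws a classifier $g_t\in\{0,1\}^{\mathcal X}$ and shows it to the agent. If $g_t^G(x_t)=0$, the agent reports $v_t=x_t$. Otherwise it reports an accepted point $v_t\in N[x_t]$. The learner observes $(v_t,y_t)$, and makes a mistake if $g_t(v_t)\ne y_t$.

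As in Ahmadi et al. (2024), ties among accepted points may be broken arbitrarily. Our lower bounds all use one natural rule: an agent stays if its own point is accepted, and otherwise picks an accepted neighbor uniformly at random.

Let $\operatorname M_{\mathcal A}(T,\mathcal H,G)$ be the supremum of the expected number of mistakes of a learner $\mathcal A$ over targets, agent sequences and tie-breaking rules.

**Definition 1 (Minimax mistakes).** With $G$ ranging over graphs of out-degree at most $\Delta$, let
$$\operatorname M^{\rm unk}(T,\mathcal H,\Delta)=\inf_{\mathcal A}\sup_G\operatorname M_{\mathcal A}(T,\mathcal H,G),\qquad \operatorname M^{\rm kn}(T,\mathcal H,\Delta)=\sup_G\inf_{\mathcal A}\operatorname M_{\mathcal A}(T,\mathcal H,G).$$

In the lower bounds we draw the instance at random before the game, and averaging gives a fixed hard instance. The streams consist of stages, and the learner may be told everything about earlier stages. Unused rounds are filled with any correctly labeled agent. We twice use the fact that if a binomial distribution has an integer mean, then the mean is a median.

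### 2.3 Trees and Combinatorial Dimensions

Consider a binary tree whose internal nodes carry instances and whose outgoing edges carry the labels $0$ and $1$. A class *shatters* the tree if every root-to-leaf path agrees with some member of the class. The *Littlestone dimension* $\operatorname L(\mathcal H)$ is the supremum of the depths of shattered complete trees. Following a random path, with an edgeless graph, gives
$$\operatorname M^{\rm unk}(T,\mathcal H,\Delta)\ge\operatorname M^{\rm kn}(T,\mathcal H,\Delta)\ge\tfrac12\min\{T,\operatorname L(\mathcal H)\}.\tag{2}$$

**Definition 2 (Effective width; Raman et al., 2024).** In an *apple tree* of width $w$ and depth $D$, a path ends as soon as it has $D$ edges or $w$ edges labeled $1$. Let $\operatorname{AL}_w(\mathcal H)$ be the supremum of the depths of shattered apple trees of width $w$. The *Effective width* $\operatorname W(\mathcal H)$ is the least $w\ge1$ with $\operatorname{AL}_w(\mathcal H)<\infty$, and is $\infty$ if there is none.

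An *$(a,b)$-learner* for $\mathcal H$ is a deterministic learner for ordinary online classification that makes at most $a$ false negatives and at most $b$ false positives on every realizable sequence. If $\operatorname L(\mathcal H)\le d$, the Standard Optimal Algorithm of Littlestone (1988) is a $(d,d)$-learner.

**Lemma 1 (Raman et al., 2024).** *If $\operatorname{AL}_w(\mathcal H)<\infty$, then $\mathcal H$ has a $(w-1,\operatorname{AL}_w(\mathcal H))$-learner. Moreover, $\operatorname W(\mathcal H)\le\operatorname L(\mathcal H)+1$, and $\operatorname W(\mathcal H)$ is finite if and only if $\operatorname L(\mathcal H)$ is.*

For example, the indicators of subsets of $\mathbb N$ of size at most $d$ have $\operatorname L=d$ and $\operatorname W=d+1$.

An apple tree does not constrain a hypothesis away from its own path. Our lower bounds need more control.

**Definition 3 (Star tree).** An *$n$-ary star tree of depth $w$* in $\mathcal H$ consists of distinct points $p_u$, one for each nonempty string $u$ over $[n]$ of length at most $w$, and hypotheses $h_u\in\mathcal H$ for $u\in[n]^w$. They satisfy
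$$h_u(p_{u_1\cdots u_{j-1}i})=\mathbb 1\{i=u_j\}\qquad\text{for all }j\in[w],\ i\in[n].$$
The $n$ children of a node form a *star*. A *spare point* is a point that every $h_u$ rejects.

The next lemma is proved in Appendix A.

**Lemma 2 (Apple trees yield star trees).** *If $2\le\operatorname W(\mathcal H)<\infty$, then for all $n$ and $m$ the class $\mathcal H$ contains an $n$-ary star tree of depth $\operatorname W(\mathcal H)-1$ with at least $m$ spare points.*

## 3 Learnability with an Unknown Graph

Our main result bounds the minimax expected number of mistakes for every class, and determines its worst case up to constants.

**Theorem 3 (Unknown graph).** *Write $\operatorname W=\operatorname W(\mathcal H)$.*

*(i) If $\operatorname W=1$, a deterministic learner makes at most $\operatorname{AL}_1(\mathcal H)$ mistakes on every graph, of any degree.*

*(ii) If $2\le\operatorname W<\infty$, then*
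$$\frac{\min\{T,\sqrt{(\operatorname W-1)\Delta T}\}}{160}\le\operatorname M^{\rm unk}(T,\mathcal H,\Delta)\le8\sqrt{(\Delta+1)T\big(1+\operatorname{AL}_{\operatorname W}(\mathcal H)+(\operatorname W-1)\log_2(11T)\big)}.$$

*(iii) For all $d\ge7$, $\Delta\ge2$ and $T\ge1$, with absolute constants,*
$$\sup_{\operatorname L(\mathcal H)\le d}\operatorname M^{\rm unk}(T,\mathcal H,\Delta)=\Theta\Big(\min\Big\{T,\sqrt{d\Delta T\ln(2+T/d)}\Big\}\Big).$$

For a fixed class and large $T$, the two sides of (ii) differ by $O(\sqrt{\ln T})$, with an absolute constant. The upper bounds remain valid if the graph changes every round. The lower bounds remain valid if $x_t$ is shown to the learner before it chooses $g_t$.

**Corollary 4 (Trichotomy).** *For fixed $\mathcal H$ and $\Delta$,*
$$\operatorname M^{\rm unk}(T,\mathcal H,\Delta)=\begin{cases}\Theta(1),&\operatorname W(\mathcal H)=1,\\ \tilde\Theta(\sqrt T),&2\le\operatorname W(\mathcal H)<\infty,\\ \Theta(T),&\operatorname W(\mathcal H)=\infty.\end{cases}$$
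*If $\operatorname W(\mathcal H)\ge2$, every deterministic learner can be forced to make $T$ mistakes.*

The three rates follow from Theorem 3, Lemma 1 and (2). The last claim is proved at the end of this section. The lower bound in Theorem 3(iii) is proved in Appendix B.

### 3.1 Upper Bounds for an Unknown Graph

Fix an $(a,b)$-learner. For a finite sequence $\sigma$ of labeled examples, let $g_\sigma(v)$ be its prediction on $v$ after reading $\sigma$. On unrealizable sequences this is defined arbitrarily.

Our algorithms keep a finite multiset of sequences, called *copies*, with weights $\omega(\sigma)$. They start from the empty sequence with weight $1$. A copy is extended only by an example that it misclassifies. Call a copy *good* if its labels agree with the target $h$. A good copy therefore has at most $a$ positive and at most $b$ negative examples.

Theorem 3(i) needs only one copy. Take $a=0$ and $b=\operatorname{AL}_1(\mathcal H)$. Every good copy satisfies $g_\sigma\ge h$ pointwise, because it can never make a false negative. So every mistake made by playing $g_\sigma$ has $y_t=0$, and hence $h(v_t)=0$. Appending $(v_t,0)$ keeps the copy good, and this can happen at most $b$ times.

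**Lemma 5 (Randomized upper bound).** *Suppose $\mathcal H$ has an $(a,b)$-learner with $a\ge1$. Let $K=1+b+a\log_2\big(2e(1+T/a)\big)$. Then $\operatorname M^{\rm unk}(T,\mathcal H,\Delta)\le8\sqrt{kKT}$.*

The upper bounds in Theorem 3(ii) and (iii) follow by taking $(a,b)=(\operatorname W-1,\operatorname{AL}_{\operatorname W}(\mathcal H))$ and $(a,b)=(d,d)$.

> **Algorithm 1: Learning with an unknown graph**
>
> **Input:** $\varepsilon\in(0,1]$ and $\alpha=a/(T+a)$. In each round $t$:
>
> 1. Let $\bar g_t$ accept $v$ if and only if $\sum_\sigma\omega(\sigma)g_\sigma(v)\ge1$.
> 2. With probability $1-\varepsilon$, play $\bar g_t$. Otherwise *explore*: play $\bar g_t$, but also accept each other point independently with probability $1/k$.
> 3. *Demotion.* If $y_t=0$ and $\bar g_t(v_t)=1$, append $(v_t,0)$ to every copy that accepts $v_t$, and halve its weight.
> 4. *Promotion.* If $y_t=1$, $g_t(v_t)=1$ and $\bar g_t(v_t)=0$, double the weight of every copy that accepts $v_t$. Every other copy $\sigma$ passes an $\alpha$ fraction of its weight to a new copy $\sigma\circ(v_t,1)$.

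*Proof.* The bound is trivial if $kK>T$. Otherwise run Algorithm 1 with $\varepsilon=\sqrt{kK/T}$. Call round $t$ a *miss* if $y_t=1$ and $\bar g_t^G(x_t)=0$. Every mistake occurs in an exploration round, a demotion or a miss.

We first count demotions. A demotion lowers the total weight by at least $1/2$. A promotion raises it by less than $1$, and occurs only in an exploration round. The total weight starts at $1$ and stays positive. So the expected number of demotions is at most $2+2\varepsilon T$.

Call a promotion *true* if $h(v_t)=1$. The learner cannot tell which promotions are true, but we claim that at most $K$ are. Track one good copy, starting from the empty sequence. Demotions keep it good, since $y_t=0$ implies $h(v_t)=0$. If a true promotion occurs at a point that the tracked copy rejects, switch to its new child. At all other promotions, keep the same copy.

The tracked weight is halved at most $b$ times, multiplied by $\alpha$ at most $a$ times, and multiplied by $1-\alpha$ at most $T$ times. It never exceeds $2$, because it is doubled only when it is below $1$. Suppose it is doubled $D$ times. Since $(1-\alpha)^T\ge e^{-a}$,
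$$2\ge2^{D-b}\big(e(1+T/a)\big)^{-a}.$$
Each true promotion causes a doubling or a switch. Their number is therefore at most $D+a\le K$.

Whether round $t$ is a miss is determined before its randomization. In a miss, some $v\in N[x_t]$ has $h(v)=1$. The learner explores and accepts $v$ but no other point of $N[x_t]$ with probability at least
$$\frac{\varepsilon}{k}\Big(1-\frac1k\Big)^{k-1}\ge\frac{\varepsilon}{ek}.$$
The agent must then report $v$, which causes a true promotion. So the expected number of misses is at most $ekK/\varepsilon$.

Altogether, the expected number of mistakes is at most $2+3\varepsilon T+ekK/\varepsilon\le8\sqrt{kKT}$. ∎

### 3.2 Lower Bounds for an Unknown Graph

**Lemma 6 (Randomized lower bound).** *Let $2\le\operatorname W(\mathcal H)<\infty$. Let $j\le\operatorname W(\mathcal H)-1$, $D\le\Delta$ and $s$ be positive integers with $16js^2D\le T$. Then $\operatorname M^{\rm unk}(T,\mathcal H,\Delta)\ge jsD/5$.*

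To deduce the lower bound in Theorem 3(ii), put $w=\operatorname W-1$.

- If $T\ge16w\Delta$, take $j=w$, $D=\Delta$ and $s=\lfloor\sqrt{T/(16w\Delta)}\rfloor$. This gives $\sqrt{w\Delta T}/40$.
- If $16\le T<16w\Delta$, take $s=1$, $D=\min\{\Delta,\lfloor T/16\rfloor\}$ and $j=\lfloor T/(16D)\rfloor$. This gives $T/160$.
- If $T<16$, use (2).

*Proof.* Take an $n$-ary star tree with $T$ spare points, where $n$ is large, and choose the target $h_u$ uniformly. We use one stage of $\tau=16s^2D$ rounds for each of the first $j$ levels. In a stage, the target accepts exactly one point $J$ of the current star, and $J$ is uniform given the earlier stages. It suffices to force $m/5$ expected mistakes per stage, where $m=sD$.

Let $\gamma=1/(16s)$, so that $\gamma\tau=m$. In each round, $x_t$ is a fresh spare point. Independently draw a label $y_t\sim\operatorname{Bernoulli}(\gamma)$, a list of $D$ independent uniform points of the star, and a uniform position $U\in[D]$.

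In the *planted* process, entry $U$ is replaced by $J$ whenever $y_t=1$. In the *null* process, nothing is replaced. In both, the listed points are the out-neighbors of $x_t$, and a moving agent picks the first accepted entry. Couple the two processes by using the same randomness. Stop the null process at its $m$-th mistake or at the end of the stage.

In the null process, $y_t$ is independent of the prediction. So each round is a mistake with conditional probability at least $\gamma$, and the process reaches $m$ mistakes with probability at least $1/2$.

Let $\pi_t$ be the fraction of the star that $g_t$ accepts in the null process, and let $\rho_t=1-(1-\pi_t)^D$. A false positive has conditional probability at least $\rho_t/2$. Summing up to the stopping time gives $\mathbb E\sum_t\rho_t\le2m$.

The processes can first diverge in round $t$ only if $y_t=1$, all entries before position $U$ are rejected, and $g_t$ accepts either the original entry $U$ or $J$. The null process is independent of $J$. Given its history and $g_t$, this event therefore has probability at most
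$$\frac{\gamma}{D}\sum_{l=1}^D(1-\pi_t)^{l-1}\cdot2\pi_t=\frac{2\gamma\rho_t}{D}.$$
Hence the processes diverge by the stopping time with probability at most $4\gamma m/D=1/4$.

For large $n$, the point $J$ and the $\tau D$ original entries are all distinct with probability at least $19/20$. Conditioned on this event, the planted stream is realizable and its ties are broken uniformly. It produces $m$ mistakes with probability at least $\frac12-\frac14-\frac1{20}=\frac15$. ∎

For the last claim of Corollary 4, we adapt an argument of Cohen et al. (2024). If $\operatorname W(\mathcal H)=\infty$, a shattered complete tree of depth $T$ suffices. Otherwise take a star with $T+1$ points and a fresh spare point $x_t$ for each round, and simulate the deterministic learner.

- If $g_t$ accepts $x_t$, use the label $0$ and no edge.
- Otherwise, if $g_t$ accepts a star point, join $x_t$ to that point and use the label $0$.
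- Otherwise use the label $1$.

At the end, some star point is unused. Join every agent with label $1$ to it. The stream is then realizable, and every round is a mistake.

## 4 Learnability with a Known Graph

For $D>0$, define
$$\Phi(T,D)=\sqrt{\frac{DT}{\ln(2+T/D)}}.$$
With $u=T/D$, we have $\Phi=D\sqrt{u/\ln(2+u)}$ and $T/\Phi=\sqrt{u\ln(2+u)}$. The function $u/\ln(2+u)$ is increasing. So $\Phi$ increases with $D$, while $\Phi/D$ decreases. The same function describes apple tasting with many experts (Helmbold et al., 2000).

**Theorem 7 (Known graph).**

*(i) Let $2\le\operatorname W(\mathcal H)<\infty$, $w=\operatorname W(\mathcal H)-1$ and $b=\operatorname{AL}_{w+1}(\mathcal H)$. Then*
$$c\min\{T,\Phi(T,w\ln\Delta),w\Delta\}\le\operatorname M^{\rm kn}(T,\mathcal H,\Delta)\le C\min\big\{\Phi(T,w\ln\Delta)+\sqrt{bT},\ \Delta(b+w\ln\Delta)\big\}.$$

*(ii) For all $d\ge7$, $\Delta\ge2$ and $T\ge1$, with absolute constants,*
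$$\sup_{\operatorname L(\mathcal H)\le d}\operatorname M^{\rm kn}(T,\mathcal H,\Delta)=\Theta\big(\min\{T,\ \Phi(T,d\ln\Delta),\ d\Delta\ln\Delta\}\big).$$

The lower bounds use undirected graphs. At $T=d\Delta$, part (ii) improves the upper bound in (1) by a factor of order $\sqrt{\ln\Delta}$. As $T\to\infty$, it improves the lower bound by a factor of order $\ln\Delta$. In that limit, the deterministic learner of Cohen et al. (2024) is worst-case optimal even among randomized learners.

Letting $\Delta\to\infty$ in part (i) gives a converse to Theorem 3(i). A class has a sublinear mistake bound uniformly over all graphs exactly when its Effective width is $1$.

### 4.1 Upper Bounds for a Known Graph

**Lemma 8 (Upper bounds).** *Suppose $\mathcal H$ has an $(a,b)$-learner with $a,b\ge1$. Then*
$$\operatorname M^{\rm kn}(T,\mathcal H,\Delta)\le\min\Big\{256\big(\Phi(T,a\ln(2k))+\sqrt{bT}\big),\ 4k\big(b+a\ln(2k)\big)\Big\}.$$

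Since $\ln(2k)\le3\ln\Delta$, this gives the upper bound in Theorem 7(i). For part (ii), take $a=b=d$ and $u=T/(d\ln\Delta)$. If $u\le\Delta^3$, then $\sqrt{dT}\le2\Phi(T,d\ln\Delta)$. If $u>\Delta^3$, then $\Phi(T,d\ln\Delta)\ge\frac12d\Delta\ln\Delta$. In both cases the term $\sqrt{dT}$ can be dropped.

> **Algorithm 2: Learning with a known graph**
>
> **Input:** $\varepsilon\in(0,2^{-8}]$. In each round $t$:
>
> 1. With probability $\varepsilon$, reject every point. Otherwise draw copies $\sigma,\sigma'$ independently, in proportion to their weights, and play $\max\{g_\sigma,g_{\sigma'}\}$.
> 2. If $g_t(v_t)=1$, make no update. Otherwise $v_t=x_t$, and every copy with $g_\sigma^G(x_t)\ne y_t$ is updated:
>    - If $y_t=1$, replace it by the copies $\sigma\circ(v,1)$ for $v\in N[x_t]$, each of weight $\omega(\sigma)/(2k)$.
>    - If $y_t=0$, append $(v,0)$ for some $v\in N[x_t]$ that it accepts, and multiply its weight by $\varepsilon$.

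*Proof.* Let $\lambda=\ln(1/\varepsilon)$, and note that $\varepsilon\lambda\le\sqrt\varepsilon$. Every update of a good copy leaves a good copy. So the total weight is always at least $(2k)^{-a}\varepsilon^b$.

Condition on the history before round $t$. Let $\mu_t$ be the probability of a mistake, and let $\delta_t$ be the expected decrease in the logarithm of the total weight. We claim that
$$\mu_t\le2\varepsilon+\frac{8\delta_t}{\varepsilon\lambda}.\tag{3}$$
Let $q$ be the fraction of the weight on copies with $g_\sigma^G(x_t)=0$. The agent is rejected with probability $\rho=\varepsilon+(1-\varepsilon)q^2\ge\max\{\varepsilon,q^2\}$.

Suppose $y_t=1$. Then $\mu_t=\rho$. An update multiplies the total weight by at most $1-q/2$, so $\delta_t\ge\rho q/2$. If $q\le\sqrt\varepsilon$, then $\mu_t\le2\varepsilon$. Otherwise $\mu_t\le2\delta_t/\sqrt\varepsilon\le2\delta_t/(\varepsilon\lambda)$.

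Suppose $y_t=0$. Then $\mu_t\le1-q^2$, and an update multiplies the total weight by $q+\varepsilon(1-q)$. If $q\le\varepsilon^{1/4}$, this factor is at most $2\varepsilon^{1/4}\le\varepsilon^{1/8}$, so $\delta_t\ge\varepsilon\lambda/8$. Otherwise $\rho\ge\sqrt\varepsilon$, and
$$\delta_t\ge\sqrt\varepsilon\,(1-\varepsilon)(1-q)\ge\varepsilon\lambda(1-q^2)/4.$$
This proves (3).

Put $D=a\ln(2k)$. Summing (3) and using $\mathbb E\sum_t\delta_t\le D+b\lambda$ bounds the expected number of mistakes by
$$2\varepsilon T+\frac{8b}{\varepsilon}+\frac{8D}{\varepsilon\ln(1/\varepsilon)}.\tag{4}$$

Let $u=T/D$, $s_1=T/\Phi(T,D)$ and $s=\min\{s_1,\sqrt{T/b}\}$. If $s<256$, the first claimed bound exceeds $T$. Otherwise take $\varepsilon=1/s$. Then $s_1^2=u\ln(2+u)\ge2+u$, so the last term of (4) is at most $8Ds_1/\ln s_1\le16\Phi(T,D)$. The first two terms sum to at most $2\Phi(T,D)+10\sqrt{bT}$.

The second bound comes from the deterministic learner of Cohen et al. (2024), with the two kinds of mistakes counted separately. Accept $v$ when the copies accepting it hold at least a $1/(2k)$ fraction of the weight.

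After a false positive, append $(v_t,0)$ to the copies that accept $v_t$ and halve their weights. After a false negative, at least half of the weight rejects all of $N[x_t]$, and we update as in Algorithm 2. Each mistake multiplies the total weight by at most $1-1/(4k)$, while a good copy retains weight at least $2^{-b}(2k)^{-a}$. The bound follows. ∎

### 4.2 Lower Bounds for a Known Graph

**Lemma 9 (Lower bound).** *Let $w=\operatorname W(\mathcal H)-1$ be finite and positive. If $s,m$ are positive integers with $(8s)^m\le\Delta-1$, then*
$$\operatorname M^{\rm kn}(T,\mathcal H,\Delta)\ge\frac s4\min\Big\{wm,\Big\lfloor\frac T{8s^2}\Big\rfloor\Big\}.$$

*Proof.* Let $r=8s$, and take an $r^m$-ary star tree of depth $w$ with enough spare points. Split each star recursively into $r$ equal blocks, for $m$ levels. For every set $P$ that is split into blocks $P_1,\dots,P_r$, take new spare points $z,o,e_1,\dots,e_r$. Add the following undirected edges:

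- from $z$ to every point of $P$;
- from $e_j$ to every point of $P\setminus P_j$;
- from $o$ to $z$ and to every $e_j$.

Spare points have degree at most $r^m+1\le\Delta$. Star points have degree $mr\le r^m$.

Choose the target uniformly. Its path determines $wm$ independent uniform block indices, and each supports one stage of $8s^2$ rounds. Consider a stage with current set $P$, in which the target's point lies in the block $P_J$. Each round is independently a *probe* with probability $1/r$, and the agent is then $e_J$ with label $0$. Otherwise a fair coin chooses between $z$ with label $1$ and $o$ with label $0$. Let $\mu$ be the expected number of mistakes in the stage. We show that $\mu\ge s/4$.

Call $g$ *safe* if $g^G(z)=1$ and $g^G(o)=0$. An unsafe classifier errs with probability at least $1/4$, so the expected number of unsafe rounds is at most $4\mu$. Hence some probe meets an unsafe classifier with probability at most $4\mu/r=\mu/(2s)$.

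A safe classifier rejects $z$, $o$ and every $e_j$, and accepts some points of $P$. In a probe, break ties by ordering these points uniformly at random. Call the index of the block containing the first point the *guess*. If the guess is not $J$, the agent reports that point and the learner errs.

Now simulate the stage by answering every safe probe with its first point, and stop at the first unsafe probe. This simulation is independent of $J$. It agrees with the real stage until a guess equals $J$ or a probe is unsafe. The expected number of probes is $s$, so some simulated guess equals $J$ with probability at most $s/r=1/8$.

With probability at least $1/2$, there are at least $s$ probes. Therefore
$$\mu\ge s\Big(\frac12-\frac18-\frac{\mu}{2s}\Big),$$
which gives $\mu\ge s/4$. ∎

We now deduce the lower bound in Theorem 7(i). If $\Delta\le8$ or $T<8$, it follows from (2), because $\operatorname L(\mathcal H)\ge w$. Otherwise write $\Phi=\Phi(T,w\ln\Delta)$ and $u=T/(w\ln\Delta)$, and choose
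$$s_0=\min\Big\{\frac T\Phi,\frac{\Delta-1}8,\sqrt{\frac T8}\Big\},\qquad s=\max\{1,\lfloor s_0\rfloor\},\qquad m=\Big\lfloor\frac{\ln(\Delta-1)}{\ln(8s)}\Big\rfloor.$$
Then $s\ge s_0/2$ and $m\ge\max\{1,\ln\Delta/(3\ln(8s))\}$. Lemma 9 gives at least $\min\{wms/4,\,T/(64s)\}$, and $T/s\ge\min\{T,\Phi\}$. It remains to bound $wms$.

- If $s_0=(\Delta-1)/8$, then $wms\ge w\Delta/18$.
- If $s_0=\sqrt{T/8}$, then $\Phi\le T/s_0=8s_0\le16\,wms$.
- If $s_0=T/\Phi$, then $\ln(8s)\le4\ln(2+u)$, so $wms\ge\Phi/24$.

The rest of the lower bound in Theorem 7(ii) is proved in Appendix B.

## 5 Discussion and Open Questions

In the realizable setting, a bound on the degree is all that a randomized learner needs to know about the manipulation graph. The Effective width, although defined for missing labels, also identifies the classes for which manipulation is costly.

Our worst-case rates are tight up to constants for $d\ge7$. For an individual class, logarithmic gaps remain.

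**Question 1.** Which classes satisfy $\operatorname M^{\rm unk}(T,\mathcal H,\Delta)=O(\sqrt{\Delta T})$, with a constant that depends only on $\mathcal H$?

Algorithm 1 relies on realizability when it treats a false positive as a correct negative example.

**Question 2.** What is the minimax agnostic regret of a Littlestone class under an unknown graph of bounded degree?

## References

- S. Ahmadi, A. Blum, and K. Yang. Fundamental bounds on online strategic classification. *EC*, 2023. arXiv:2302.12355.
- S. Ahmadi, K. Yang, and H. Zhang. Strategic Littlestone dimension: Improved bounds on online strategic classification. *NeurIPS*, 2024. arXiv:2407.11619.
- P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- L. Cohen, Y. Mansour, S. Moran, and H. Shao. Learnability gaps of strategic classification. *COLT*, 2024. arXiv:2402.19303.
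- J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. *Theoretical Computer Science*, 2021.
- M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.
- D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 2000.
- C. Hutton, A. Melrod, and H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
- R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
- T. Lechner, R. Urner, and S. Ben-David. Strategic classification with unknown user manipulations. *ICML*, 2023.
- G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
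- P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 2020.
- V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024. arXiv:2310.19064.
- H. Shao, A. Blum, and O. Montasser. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023. arXiv:2305.16501.
- H. Zhang and V. Conitzer. Incentive-aware PAC learning. *AAAI*, 2021.

## Appendix A. Proof of Lemma 2

Let $w=\operatorname W(\mathcal H)-1$ and $L=\operatorname L(\mathcal H)<\infty$. Then $\operatorname{AL}_w(\mathcal H)=\infty$. Set $\operatorname{AL}_0(V)=\infty$ for every nonempty class $V$.

**Unions.** We claim that if $V$ is a union of $R$ nonempty classes and $\operatorname{AL}_j(V)\ge R(D+1)+j$, then one of these classes has $\operatorname{AL}_j\ge D$. This is clear for $j=0$.

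For $j\ge1$, suppose the claim fails. By Lemma 1, each part has a $(j-1,D)$-learner. Run them all, drop a learner once the labels are inconsistent with its part, and predict $1$ when some remaining learner does. This is a $(j-1,R(D+1))$-learner for $V$. Now descend a shattered apple tree of width $j$ and depth $R(D+1)+j$, always contradicting its prediction. This forces either $j$ false negatives or more than $R(D+1)$ false positives, a contradiction.

**One star.** Fix $j\ge1$, $n$ and $D$. We claim that if $V\subseteq\mathcal H$ and $\operatorname{AL}_j(V)$ is large enough in terms of $j,n,D,L$, then there are points $p_1,\dots,p_n$ such that each class
$$V_i=\{h\in V:\ h(p_l)=\mathbb 1\{l=i\}\text{ for all }l\in[n]\}$$
is nonempty and has $\operatorname{AL}_{j-1}(V_i)\ge D$.

By Ramsey's theorem, choose $R$ so that every two-coloring of the pairs in $[R]$ has a monochromatic set of size $\max\{n,2^{L+1}\}$. Let $x_1,\dots,x_R$ be the first nodes on the all-zero path of a very deep shattered apple tree of width $j$.

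The hypotheses that reject $x_1,\dots,x_{i-1}$ and accept $x_i$ shatter a very deep apple tree of width $j-1$. Split them into at most $2^R$ parts according to their labels on $x_{i+1},\dots,x_R$. By the claim on unions, some part $U_i$ has $\operatorname{AL}_{j-1}(U_i)\ge D$. Color each pair $i<l$ by the label that $U_i$ gives to $x_l$.

A monochromatic set of color $1$ would give $2^{L+1}$ distinct threshold functions. Binary search on them yields a shattered complete tree of depth $L+1$, which is impossible. So the monochromatic set has color $0$, and any $n$ of its points prove the claim.

**The tree.** By induction on $j$, every subclass with sufficiently large $\operatorname{AL}_j$ contains a star tree of depth $j$ and any prescribed arity, except that different stars may share points. To make all points distinct, start with arity $wn^w$. Then prune from the root down, keeping at each node $n$ children whose points have not yet been used.

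For the spare points, take the first $m$ nodes on the all-zero path of a very deep shattered apple tree of width $w$. These points are distinct. The subclass that rejects them all still has large $\operatorname{AL}_w$, and we build the star tree inside it. ∎

## Appendix B. Worst-Case Lower Bounds

Let $p$ be a prime and $\kappa=\lfloor d/7\rfloor$. The instance space consists of $[\kappa]\times\mathbb F_p^7\times\mathbb F_p$, a point $z$ that all hypotheses accept, and countably many spare points that all hypotheses reject. A hypothesis is given by $f_1,\dots,f_\kappa\in\mathbb F_p^7$, and it accepts $(l,i,j)$ exactly when $\langle f_l,i\rangle=j$.

This class has Littlestone dimension at most $7\kappa\le d$. Indeed, predict $1$ only when the linear equations from earlier positive examples force it. There are no false positives, and each false negative lowers the dimension of one of $\kappa$ affine solution spaces.

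We draw the $f_l$ independently and uniformly, and use one stage for each. Within a stage we omit $l$, and call $\{(i,j):j\in\mathbb F_p\}$ *column $i$*. Each round draws a uniform column $i_t$. The agent is then drawn by a rule that depends on $f$ only through $\theta_t=\langle f,i_t\rangle$. We reveal $i_t$ after the round.

The next lemma reduces the analysis to a single round.

**Lemma 10.** *For a classifier $g$ and a column $i$, consider one round in which $\theta$ is uniform on $\mathbb F_p$. Let $\bar\mu(g,i)$ be the probability of a mistake, and let $I(g,i)$ be the mutual information between $\theta$ and the feedback. Suppose that always*
$$\bar\mu\ge\gamma\qquad\text{and}\qquad I\le24\bar\mu/p.$$
*Then in a stage of $\tau\le p^{5/2}$ rounds, every learner makes in expectation at least*
$$\min\Big\{\frac{\gamma\tau}2,\ \frac{p(\ln p-12)}{96}\Big\}-1$$
*mistakes.*

*Proof.* Let $Q$ be the law of the interaction when $\theta_t$ is redrawn uniformly in every round. Let $\Lambda_t(f)$ be the likelihood ratio of the first $t$ rounds under $f$ against $Q$. Let $E_t$ be the event that $\Lambda_s(f)\le\sqrt p$ for all $s<t$.

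We first show that $\theta_t$ is nearly uniform on $E_t$. The computation is that of the leftover hash lemma (Impagliazzo et al., 1989). Given the history, set
$$\nu(f)=p^{-7}\Lambda_{t-1}(f)\mathbb 1_{E_t}(f)\le p^{-13/2}.$$
Its total mass $|\nu|$ satisfies $\mathbb E_Q|\nu|=\mathbb P(E_t)\le1$. Distinct linear functions agree on a uniform column with probability $1/p$, so
$$\mathbb E_i\sum_{\theta}\Big(\nu\{f:\langle f,i\rangle=\theta\}-\frac{|\nu|}p\Big)^2\le\sum_f\nu(f)^2\le p^{-13/2}|\nu|.$$
Let $\varphi(g,i,\theta)$ take values in $[0,1]$, and let $\bar\varphi(g,i)$ be its average over $\theta$. Changing measure to $Q$ and applying Cauchy–Schwarz gives
$$\Big|\mathbb E\big[\mathbb 1_{E_t}\big(\varphi(g_t,i_t,\theta_t)-\bar\varphi(g_t,i_t)\big)\big]\Big|\le p^{-11/4}.\tag{5}$$

Put $m=\sum_t\mathbb E[\mathbb 1_{E_t}\bar\mu(g_t,i_t)]$. By (5), the expected number of mistakes is at least $m-1$.

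Let $\Lambda^*$ be $\Lambda_t(f)$ stopped when it first exceeds $\sqrt p$, or at time $\tau$. The divergence of the one-round feedback law from its average over $\theta$ lies in $[0,\ln p]$, and its average over $\theta$ is $I$. So (5) gives
$$\mathbb E\ln\Lambda^*\le\frac{24m}p+p^{-1/4}\ln p\le\frac{24m}p+2.$$
Since $\mathbb E[1/\Lambda^*]\le1$, the negative part of $\ln\Lambda^*$ has expectation at most $1$. By Markov's inequality,
$$\mathbb P(\Lambda^*>\sqrt p)\le\frac{24m/p+3}{\frac12\ln p}.$$
If $m\le p(\ln p-12)/96$, the right side is at most $1/2$. Then $\mathbb P(E_t)\ge1/2$ for every $t$, and $m\ge\gamma\tau/2$. ∎

Below, $S$ is the set of points of the current column that $g$ accepts, and $s=|S|$. We use the standard bound $\mathrm{KL}\le\chi^2$.

### B.1 The Lower Bound in Theorem 3(iii)

Let $1\le n\le\min\{\Delta-1,p/4\}$. In each round, $x_t$ is a fresh spare point. Its out-neighbors are a uniform $n$-subset $A$ of the column, together with $z$ if a fair coin $\xi$ equals $1$. Its label is $y=\max\{\xi,\mathbb 1\{\theta\in A\}\}$. We verify the hypotheses of Lemma 10 with $\gamma=n/(2p)$.

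If $g$ accepts $x_t$, then $I=0$ and $\bar\mu\ge3/8$. So suppose $g$ rejects $x_t$, and let $r=\mathbb P(A\cap S\ne\emptyset)$. Counting only mistakes with $\xi=0$,
$$\bar\mu\ge\frac{3r}8+\frac{(1-r)n}{2p}\ge\max\Big\{\frac{3r}8,\gamma\Big\}.$$

The report $v$ is independent of $\theta$, so $I=I(\theta;y\mid v)$. Let $\zeta_v=\mathbb P(\xi=1\mid v)$ and $\rho_v(\theta)=\mathbb P(\theta\in A\mid v,\xi=0)$. Then $\mathbb P(y=0\mid v,\theta)=(1-\zeta_v)(1-\rho_v(\theta))$, and $\rho_v$ has average $n/p$. By the $\chi^2$ bound, the report $v$ contributes to $I$ at most
$$\frac43\,\mathbb P(v,\xi=0)\,\frac{\operatorname{Var}_\theta\rho_v}{\max\{\zeta_v,n/p\}}.\tag{6}$$
The report $z$ contributes nothing.

*Reports $v\in S$.* Adding $z$ at most halves the probability of $v$, so $\zeta_v\ge1/3$. To compute $\rho_v$, order the column uniformly at random. Let $A$ be its first $n$ points, and let $v$ be its first point of $S$.

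Suppose $v$ has position $l\le n$. A point outside $S$ precedes $v$ with probability $(l-1)/(p-s)$, and all points after $v$ are equally likely to lie in $A$. The unconditional mean of $l-1$ is $(p-s)/(s+1)$, and conditioning on $l\le n$ only lowers it.

Thus $\rho_v$ is constant on $S\setminus\{v\}$ and constant outside $S$, and the two constants differ by at most $1/(s+1)$. Hence
$$\operatorname{Var}_\theta\rho_v\le\frac1p\Big(1+\frac{s}{(s+1)^2}\Big)\le\frac2p.$$
By (6), these reports contribute at most $8r/p$ in total.

*The report $x_t$.* We may assume $r<1$. Here $\rho_v$ equals $0$ on $S$ and $n/(p-s)$ elsewhere, so (6) is at most $\frac23(1-r)\frac{sn}{p(p-s)}$. This is at most $r/p$, because
$$r\ge\mathbb P(|A\cap S|=1)=(1-r)\frac{sn}{p-s-n+1}.$$

Therefore $I\le9r/p\le24\bar\mu/p$, as required.

It remains to choose the parameters. Let $\tau=\lfloor T/\kappa\rfloor$. If $\tau$ is below an absolute constant, then (2) gives $cT$ for any class of dimension $d$. Otherwise take
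$$n=\min\Big\{\Delta-1,\Big\lfloor\frac{\tau}{100\ln\tau}\Big\rfloor\Big\},$$
and a prime $p$ between $\sqrt{n\tau/\ln\tau}$ and twice that number. Then $n\le p/4$ and $\tau\le p^{5/2}$. Lemma 10 gives at least $c\sqrt{n\tau\ln\tau}$ mistakes per stage, which has order $\min\{\tau,\sqrt{\Delta\tau\ln\tau}\}$. Summing over the $\kappa$ stages proves the bound. ∎

### B.2 The Lower Bound in Theorem 7(ii)

Write $\Phi=\Phi(T,d\ln\Delta)$. Theorem 7(i), applied to the indicators of sets of size at most $d$, gives $c\min\{T,\Phi,d\Delta\}$. So we may assume $\min\{T,\Phi\}>d\Delta$. Then $u=T/(d\ln\Delta)$ satisfies $u\ge(\ln2)(\Delta/\ln\Delta)^2\ge\Delta$, and hence $\Phi\le\sqrt{dT}$.

It therefore suffices to prove a lower bound of $c\kappa B$, where
$$B=\min\{\sqrt{T/\kappa},\ \Delta\ln\Delta\}.$$
If $B$ is below an absolute constant, this follows from (2). Otherwise let $p$ be the largest prime with $p\ln p\le B$. Then $p$ is large, $p\le\Delta$, and $p\ln p\ge B/4$. Set $\gamma=1/(p\ln p)$ and $\tau=\lfloor(p\ln p)^2\rfloor\le\min\{T/\kappa,p^{5/2}\}$.

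For each column, take new spare points $o$ and $e_j$ for $j\in\mathbb F_p$. Join $e_j$ to $o$ and to every point of the column except $j$. This undirected graph has degree at most $p$. Each round has one of three types, which we reveal afterwards.

- With probability $\gamma$, the agent is $e_\theta$, with label $0$.
- With probability $(1-\gamma)/2$, it is $o$, with label $0$.
- With probability $(1-\gamma)/2$, it is $e_j$ for a uniform $j\ne\theta$, with label $1$.

Let $R_j$ be the law of the report of $e_j$, and let $\bar R$ be the average of these laws. Let $I_0$ and $\chi$ be the averages over $j$ of $\mathrm{KL}(R_j\|\bar R)$ and $\chi^2(R_j\|\bar R)$. In the third type of round, the report has law $\bar R+(\bar R-R_\theta)/(p-1)$. Hence
$$I\le\gamma I_0+\frac{\chi}{2(p-1)^2}.$$
There are three cases.

1. *Either $g^G(o)=1$ or $s=0$.* Then $\bar\mu\ge1/4$. Since $I_0\le\ln p$ and $\chi\le p-1$, we get $I\le2/p$.

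2. *$g^G(o)=0$ and $s=1$.* The third type of round gives $\bar\mu\ge1/(4p)$. The report of $e_j$ reveals only whether $j\in S$, so $I_0\le2(\ln p)/p$ and $\chi=1$. Thus $I\le4/p^2$.

3. *$g^G(o)=0$ and $s\ge2$.* The first type of round is always a mistake, so $\bar\mu\ge\gamma$. The law $R_j$ is uniform on $S\setminus\{j\}$, and $\bar R$ is uniform on $S$. So $I_0\le\chi=s/(p(s-1))\le2/p$, and $I\le4\gamma/p$.

In every case, $\bar\mu\ge\gamma$ and $I\le24\bar\mu/p$. Lemma 10 gives at least $cp\ln p$ expected mistakes in each of the $\kappa$ stages, which completes the proof. ∎
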